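# The Lagrangian Index and the Complexity of Linear Programs with Multiplicative Constraints

Claude

*Autonomous unpublished manuscript*

We study linear programs with a fixed system of $q$ additional quadratic inequalities or equations in $n$ affine forms. Let $\alpha$ be the optimal exponent of $1/\varepsilon$ in the number of linear programs needed to reach constraint violation and objective error $\varepsilon$, when the feasible polytope is accessed only through linear programs. Let $r$ be the largest number of negative eigenvalues of a Lagrangian of the system. We prove that $r/2\le\alpha\le(r+q-1)/2$, and that $\alpha=r/2$ for almost every system and for every simultaneously diagonalizable system. For bilinear systems, $\alpha\le n/3$ regardless of $q$. One cutting plane algorithm attains $\alpha$ for every system; its auxiliary computations in dimension $n+q$ are not counted. For programs with $p$ product equations, an explicit algorithm has running time exponent $p/2$, which is optimal under the strong exponential time hypothesis. Covering the same equations by convex sets requires exponent $p$.

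## 1. Introduction

### 1.1. Problem and Applications

We consider
$$
\text{(P)}\qquad v=\min\{c^Tx:\ x\in X,\ \ f_k(z(x))\le w_k(x)\ (k\in I),\ \ f_k(z(x))=w_k(x)\ (k\in E)\}.
$$
Here $X$ is a nonempty polytope, $z(x)\in\mathbb R^n$ and $w(x)\in\mathbb R^q$ are affine in $x$, the sets $I,E$ partition $\{1,\dots,q\}$, and $f_k(z)=z^TQ_kz$ with $Q_k$ symmetric. We call $(Q_1,\dots,Q_q;I,E)$ the *system*. It is fixed, while $X$ may have any number of variables and inequalities. After scaling, $c^Tx$ and all coordinates of $z(x)$ and $w(x)$ lie in $[-1,1]$ on $X$.

An *$\varepsilon$-solution* is a point $x\in X$ that violates each nonlinear constraint by at most $\varepsilon$ and has $c^Tx\le v+\varepsilon$. An algorithm must return such a point or correctly report infeasibility. No constraint qualification is assumed.

Zhou and Cao [1] minimize a sum of $p$ products of affine functions. This is (P) with one inequality, and it is NP-hard already for one product [2, 3]. If the products also occur in constraints, we introduce a variable for each of them and obtain
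$$
\text{(PP)}\qquad \min\{c^Tx:\ x\in X,\ \ y_i(x)\,y_i'(x)=w_i(x),\ i=1,\dots,p\},
$$
where the affine factors are normalized to lie in $[0,1]$. Every polynomial program over a polytope whose functions can be evaluated with $p$ nonscalar multiplications has this form. Another special case is bilinear programming with bilinear constraints [4]. There $z=(y,y')$ and $f_k(z)=y^TA_ky'$, and we call the system *bilinear*.

### 1.2. Purpose and Content

Following Benson [5], Zhou and Cao branch on $p$ factors, bound by Lagrangian duality, and solve only linear programs. Their work belongs to a long effort to make the branching space small. We ask which dimension actually governs the number of linear programs.

The general bounds known to us cover the nonconvex constraints by convex sets. Subdividing $p$ factors that linearize all constraints gives $O(\varepsilon^{-p})$ pieces. Subdividing $R$ directions that convexify all constraints gives $O(\varepsilon^{-R/2})$ pieces; see Vavasis [6] for a nonconvex objective and Luo et al. [7] for an additional nonconvex constraint. For an equation, $R$ is at least its rank. The polynomial algorithm for a fixed number of quadratic constraints [8] does not allow arbitrarily many linear inequalities. Recent classifications by negative eigenvalues [9] concern local solutions.

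Put
$$
\Lambda=\{\lambda\in\mathbb R^q:\|\lambda\|_1\le1,\ \lambda_k\ge0\ (k\in I)\},\qquad Q(\lambda)=\sum_k\lambda_kQ_k .
$$
The *Lagrangian index* $r$ is the largest number of negative eigenvalues of $Q(\lambda)$ for $\lambda\in\Lambda$. We show that the Lagrangians may be convexified one at a time. For the optimal exponent $\alpha$ of Definition 1, this leads to the following results.

1. Every system satisfies
$$\frac r2\le\alpha\le\frac{r+q-1}{2}.$$
For almost every system, and for every simultaneously diagonalizable one, $\alpha=r/2$ (Theorem 10).
2. Bilinear systems satisfy $\alpha\le n/3$ for every $q$ (Theorem 11). For two blocks of size $p$, this lowers the exponent from $p$ to at most $2p/3$.
3. A single cutting plane algorithm attains $\alpha$ for every system (Theorem 12). This counts linear programs over $X$, and excludes auxiliary computations in dimension $n+q$.
4. For almost every system with $r\ge1$, depth-first branch and bound decides approximate feasibility with the optimal order $\varepsilon^{-r/2}$ of linear programs (Theorem 13).
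5. Problem (PP) is solvable in time $(2\lceil(2\varepsilon)^{-1/2}\rceil)^p$ times a polynomial in the input length and $\log(1/\varepsilon)$. Under the strong exponential time hypothesis, the exponent $p/2$ cannot be lowered (Theorems 14 and 15).

Several ingredients come from earlier work. Agrachev and Lerario [10] use the inertia of $Q(\lambda)$ to study the topology of quadratic systems. Central cuts and oracle complexity are classical [11], and Basu and Oertel [12] extend them to nonconvex sets through centerpoints. Our depth function is Macbeath's [13], and Proposition 7 is a standard cap estimate [14]. Proposition 2 adapts the hiding sets of Kaibel and Weltge [15].

Section 2 contains the model, the lower bound and the geometric tools. Section 3 states the algorithms, and Section 4 analyzes them. Sections 5 and 6 give examples and conclusions.

## 2. Preliminaries

Constants in $O(\cdot)$ depend only on the system. We write $|\cdot|$ for the Euclidean norm and $Q[z]=z^TQz$. A *halfspace* means a closed halfspace or the whole space.

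### 2.1. Equivalent Problem

Let $D=n+q$ and $C=\{(z(x),w(x)):x\in X\}\subseteq[-1,1]^D$. For $\xi=(z,w)$, define
$$
g(\xi)=f(z)-w,\qquad G(\xi)=\max_{\lambda\in\Lambda}\lambda^Tg(\xi).
$$
Thus $G\ge0$ is the largest constraint violation. The feasibility problem is as follows.

> (F) Find $\xi\in C$ with $G(\xi)\le\varepsilon$, or correctly report that $G>0$ on $C$.

Problem (F) is (P) with $c=0$. Conversely, add $c^Tx\le\tau$ to $X$ and bisect on $\tau\in[\min_Xc^Tx,1]$. This solves (P) with $O(\ln(1/\varepsilon))$ instances of (F). The two problems therefore have the same exponent.

**Definition 1.** A *call* specifies a polytope $K\subseteq\mathbb R^D$ and a linear objective. If $C\cap K=\emptyset$, the answer is a halfspace $H\supseteq C$ disjoint from $K$. Otherwise, the answer is a minimizer over $C\cap K$, together with a halfspace $H\supseteq C$ such that this point is also optimal over $H\cap K$.

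Let $N(\varepsilon)$ be the least worst-case number of calls of a deterministic algorithm for (F) that accesses $C$ only through calls. Set
$$
\alpha=\limsup_{\varepsilon\to0}\frac{\ln(1+N(\varepsilon))}{\ln(1/\varepsilon)}.
$$

A call is one linear program over $X$, and its dual solution supplies $H$.

For a convex combination $\bar\xi=(\bar z,\bar w)=\sum\mu_i\xi_i$, we repeatedly use the identity
$$
g(\bar\xi)=\sum_i\mu_ig(\xi_i)-\sum_i\mu_if(z_i-\bar z).\tag{1}
$$

### 2.2. Lower Bound

**Proposition 2.** *Let $\zeta_1,\dots,\zeta_k\in[-1,1]^D$ satisfy $G(\zeta_j)=0$. Let $C_0\subseteq[-1,1]^D$ be a nonempty polytope on which $G>\varepsilon$. If every halfspace containing $C_0$ omits at most $A$ of the $\zeta_j$, then $N(\varepsilon)\ge k/A$.*

*Proof.* On $C_0$, an algorithm must report infeasibility. If it makes fewer than $k/A$ calls, some $\zeta_j$ lies in every returned halfspace. All answers are then also valid for $\operatorname{conv}(C_0\cup\{\zeta_j\})$, where the report is wrong. □

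**Theorem 3.** *If $r\ge1$, then $N(\varepsilon)=\Omega(\varepsilon^{-r/2})$.*

*Proof.* Choose $\lambda\in\Lambda$, a number $a>0$ and an $r$-dimensional subspace on which $Q(\lambda)[z]\le-a|z|^2$. Put $h^2=8\varepsilon/a$. A fixed small ball of this subspace contains $k=\Omega(h^{-r})$ points $z_j$ at mutual distance at least $h$, with $\zeta_j=(z_j,f(z_j))\in[-1,1]^D$.

Let $C_0$ be the convex hull of the midpoints of distinct $\zeta_j$. A halfspace containing $C_0$ omits at most one $\zeta_j$. Each point of $C_0$ is $\sum\mu_j\zeta_j$ with all $\mu_j\le1/2$. By (1), its violation is at least
$$
a\sum_j\mu_j|z_j-\bar z|^2=\frac a2\sum_{i,j}\mu_i\mu_j|z_i-z_j|^2\ge\frac{ah^2}{4}=2\varepsilon .
$$
Proposition 2 applies with $A=1$. □

### 2.3. Duality Bound

**Proposition 4.** *Let $\psi:\mathbb R^D\to\mathbb R\cup\{+\infty\}$ be convex, and let $\xi_0=(z_0,w_0)$ minimize $G+\psi$ with a finite value. Then some $\lambda\in\Lambda$ with $\lambda^Tg(\xi_0)=G(\xi_0)$ has the following property. The affine function*
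$$\ell(\xi)=\lambda^Tg(\xi)-G(\xi_0)-Q(\lambda)[z-z_0]$$
*satisfies, for all $\xi$,*
$$
\psi(\xi_0)-\psi(\xi)\le\ell(\xi)\le G(\xi)-G(\xi_0)-Q(\lambda)[z-z_0].\tag{2}
$$

*Proof.* In the definition of $G$, replace $g$ by its linearization at $\xi_0$. The resulting function $\tilde G$ is finite and convex, and $G-\tilde G=O(|\xi-\xi_0|^2)$. The point $\xi_0$ also minimizes $\tilde G+\psi$. Otherwise, that function would decrease at a linear rate along a segment, and so would $G+\psi$.

By the subdifferential sum rule, some subgradient of $\tilde G$ at $\xi_0$ is the negative of a subgradient of $\psi$. It is the gradient of $\lambda^Tg$ at $\xi_0$ for a maximizing $\lambda\in\Lambda$. This gives the first inequality. The second follows from $\lambda^Tg\le G$. □

**Definition 5.** A *$\delta$-convexifier* is a finite set $\mathcal F$ of $n\times n$ matrices of rank at most $r$ such that every $\lambda\in\Lambda$ admits $B\in\mathcal F$ with
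$$Q(\lambda)+B^TB+\delta\,\mathrm{Id}\succeq0.$$
The system is *regular* if, for every $\lambda\in\Lambda\setminus\{0\}$, the matrix $Q(\lambda)$ has at most $r$ nonpositive eigenvalues.

By convexity, it suffices to check a convexifier on $\Lambda_1=\{\lambda\in\Lambda:\|\lambda\|_1=1\}$.

**Proposition 6.**

*(i) For $0<\delta\le1$, every system has a $\delta$-convexifier consisting of $O(\delta^{-(q-1)/2})$ matrices of norm $O(1)$.*

*(ii) A regular system has a $0$-convexifier $\mathcal F$. Moreover, for some $\beta>0$, every $\lambda\in\Lambda_1$ admits $B\in\mathcal F$ with $Q(\lambda)+B^TB\succeq\beta\,\mathrm{Id}$.*

*(iii) For fixed $n,I,E$, Lebesgue almost every system is regular.*

*(iv) A system that is simultaneously diagonalizable by congruence has a $0$-convexifier. So does a union of systems in disjoint variables, if each of them has one.*

*Proof.* (i) Let $B(\lambda)$ be the positive semidefinite square root of the negative part of $Q(\lambda)$. It has rank at most $r$, and $Q(\lambda)+B(\lambda)^2\succeq0$. The set $B(\Lambda_1)$ is bounded and semialgebraic, of dimension at most $q-1$.

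A bounded semialgebraic set of dimension $d$ has a $\theta$-net of size $O(\theta^{-d})$ for $\theta\le1$ [16, Chapter 5]. Take such a net inside $B(\Lambda_1)$, in the operator norm, with $2\theta^2=\delta$. If $B_j$ is the net point nearest to $B(\lambda)$, then
$$|B(\lambda)z|^2\le2|B_jz|^2+\delta|z|^2.$$
The matrices $\sqrt2B_j$ form the required set.

(ii) For $\lambda\in\Lambda_1$, let $B$ be a large multiple of the projector onto the nonpositive eigenspaces of $Q(\lambda)$. Then $Q(\lambda)+B^TB\succ0$. This is an open condition, and compactness of $\Lambda_1$ gives $\mathcal F$ and $\beta$.

(iii) The symmetric matrices of a given rank form a manifold. Its tangent space at $A$ consists of the quadratic forms that vanish on $\ker A$. For each nonempty $S\subseteq\{1,\dots,q\}$, the map
$$(Q_1,\dots,Q_q,\lambda)\mapsto Q(\lambda),\qquad\lambda\in\mathbb R^S\setminus\{0\},$$
is a submersion. By the parametric transversality theorem [17], for almost every system all the maps $\lambda\mapsto Q(\lambda)$ on these sets are transversal to all the rank manifolds.

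Take such a system and $\lambda\in\Lambda\setminus\{0\}$, with support $S$. Transversality gives $\mu\in\mathbb R^S$ such that $Q(\mu)$ is negative definite on $\ker Q(\lambda)$. For small $s>0$, the form $Q(\lambda+s\mu)$ is negative definite on the sum of the nonpositive eigenspaces of $Q(\lambda)$. A positive multiple of $\lambda+s\mu$ lies in $\Lambda$, so this sum has dimension at most $r$.

(iv) Let $Q_k=T^T\Delta_kT$, with $T$ invertible and $\Delta_k$ diagonal. Use the matrices $\kappa\Pi T$, where $\kappa$ is large and $\Pi$ ranges over the coordinate projectors of rank at most $r$. For systems in disjoint variables, the indices add, and we use block diagonal matrices. □

### 2.4. Depth of a Point

For a convex body $P\subseteq\mathbb R^D$ and $\xi\in P$, put
$$
M_P(\xi)=P\cap(2\xi-P),\qquad \varphi_P(\xi)=\operatorname{vol}(M_P(\xi))^{1/D}.
$$
The function $\varphi_P$ is continuous and is positive exactly in the interior of $P$. It is concave by the Brunn–Minkowski inequality.

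Write a halfspace that meets $P$ as $H=\{\ell\le h\}$, where $\ell$ is affine and $\min_P\ell=0$. Its *double* is $\hat H=\{\ell\le2h\}$.

**Proposition 7.** *Suppose that $\varphi_P\le a$ on $P\cap H$. Then:*

*(i) $\operatorname{vol}(P\cap\hat H)\le(4a)^D$;*

*(ii) $\varphi_P\le2a$ on $P\cap\hat H$;*

*(iii) two points of $P$ whose midpoint lies in $H$ both lie in $\hat H$.*

*Proof.* Let $K=P\cap H$. By Fubini's theorem,
$$
2^{-D}\operatorname{vol}(K)^2=\int_K\operatorname{vol}\bigl(K\cap(2\xi-K)\bigr)\,d\xi\le a^D\operatorname{vol}(K).
$$
Hence $\operatorname{vol}(K)\le(2a)^D$. Choose $o\in P$ with $\ell(o)=0$. The map $\xi\mapsto(\xi+o)/2$ sends $P\cap\hat H$ into $K$. This proves (i), and with concavity it proves (ii). Part (iii) follows from $\ell\ge0$ on $P$. □

## 3. Global Optimizing Algorithms

### 3.1. Cutting Plane Algorithm

Algorithm A applies to every system. It maintains a polytope $P_t\supseteq C$ and tests a point that balances depth against violation. Let $L_0$ be a Lipschitz constant of $G$ on $[-2,2]^D$ for the maximum norm.

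*Step 1 (Initialization).* Choose $\delta\in(0,1)$ of order $\varepsilon/\ln(1/\varepsilon)$ with $\delta(L_0+\ln(2/\delta))\le\varepsilon$. Set $P_0=[-2,2]^D$ and $t=0$.

*Step 2 (Selection).* Write $\varphi_t=\varphi_{P_t}$. Let $\xi_t=(z_t,w_t)$ maximize
$$\varphi_t(\xi)\,e^{-G(\xi)/\delta}$$
over $P_t$. If the maximum is less than $2\delta$, report infeasibility.

*Step 3 (Linear Program).* Make a call with $K=\xi_t+[-\delta,\delta]^D$. If it returns a point, output that point.

*Step 4 (Cut).* Otherwise, it returns a halfspace $\{b^T\xi\le b_0\}$. Set $P_{t+1}=P_t\cap\{b^T\xi\le b^T\xi_t\}$, increase $t$, and return to Step 2.

**Proposition 8.** *Algorithm A solves (F). Whenever it makes a call, $a_t=\varphi_t(\xi_t)$ satisfies*
$$
2\delta\le a_t\le4,\qquad 0\le G(\xi_t)\le\delta\ln(2/\delta).\tag{3}
$$

*Proof.* In Step 4 we have $b^T\xi_t>b_0+\delta\|b\|_1$. Hence $C+[-\delta,\delta]^D\subseteq P_t$ throughout. A point of $C$ with $G=0$ would have value at least $2\delta$ in Step 2, so a report of infeasibility is correct.

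The test in Step 2 and the bound $\varphi_t\le4$ give (3). An output point therefore has $G\le\varepsilon$. Each cut removes half of $M_{P_t}(\xi_t)$, a volume of at least $(2\delta)^D/2$, so the algorithm stops. □

### 3.2. Branch and Bound Algorithm

For a cube $S\subseteq[-1,1]^n$ of side $h$, let $G_S$ be obtained from $G$ by linearizing $f$ at the center of $S$. Choose $L>0$, depending only on the system, such that $|G-G_S|\le Lh^2$ whenever $z\in S$. Algorithm B processes cubes depth first, starting with $[-1,1]^n$.

*Step 1 (Deletion).* Use one call to look for $\xi\in C$ with $z\in S$ and $G_S(\xi)\le Lh^2$. If there is none, delete $S$.

*Step 2 (Termination).* If such a point exists and $2Lh^2\le\varepsilon$, output it.

*Step 3 (Branching).* If such a point exists and $2Lh^2>\varepsilon$, process the $2^n$ subcubes of side $h/2$.

If the search ends without an output, report infeasibility. A deleted cube carries no feasible point, and a point found in Step 1 has $G\le2Lh^2$. Thus Algorithm B solves (F).

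### 3.3. Enumeration Algorithm for Product Equations

In (PP), put $a_i=(y_i+y_i')/2\in[0,1]$ and $b_i=(y_i-y_i')/2\in[-\frac12,\frac12]$, so that $y_iy_i'=a_i^2-b_i^2$. Let $m=\lceil(2\varepsilon)^{-1/2}\rceil$ and $\eta=1/(4m^2)$.

Divide $[0,1]$ into $m$ equal intervals, and let $T_1,\dots,T_m$ be the tangents of $s^2$ at their midpoints. Define $T_1',\dots,T_m'$ likewise on $[-\frac12,\frac12]$. On these ranges, $T=\max_jT_j$ and $T'=\max_jT_j'$ lie between $s^2-\eta$ and $s^2$. Put
$$
e_i(x)=T(a_i)-T'(b_i)-w_i,\qquad Y=\{x\in X:|e_i(x)|\le\eta\text{ for all }i\}.
$$
The set $Y$ contains all feasible points, and its points have violation at most $2\eta\le\varepsilon$. Define the polyhedra
$$
U_{ij}=\{T(a_i)-T_j'(b_i)-w_i\le\eta\},\qquad V_{ij}=\{T_j(a_i)-T'(b_i)-w_i\ge-\eta\}.
$$
They satisfy
$$
\bigcup_jU_{ij}=\{e_i\le\eta\},\qquad\bigcup_jV_{ij}=\{e_i\ge-\eta\}.\tag{4}
$$

Algorithm C orders points lexicographically by $(c^Tx,x_1,x_2,\dots)$.

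*Step 1 (Enumeration).* For each $i$, choose one of the $2m$ polyhedra $U_{ij},V_{ij}$. For each of the $(2m)^p$ choices, compute the least point of their intersection with $X$, if it is nonempty.

*Step 2 (Selection).* Output the least computed point that belongs to $Y$. If there is none, report infeasibility.

Each subproblem imposes only one side of each equation.

## 4. Complexity of the Algorithms

### 4.1. The Cutting Plane Algorithm

Partition the iterations that make a cut into *groups*, according to the pair
$$\bigl(\lfloor G(\xi_t)/\delta\rfloor,\ \lfloor\log_2a_t\rfloor\bigr).$$
By (3), there are $O(\ln^2(1/\delta))$ groups. The number of calls exceeds the number of cuts by at most one.

**Proposition 9.** *Let $t$ belong to a group $\Gamma$, and let $U\subseteq\{u\in\Gamma:u\ge t\}$.*

*(i) Suppose that a halfspace $H$ contains $\xi_u$ for all $u\in U$, and that $\varphi_t\le Ra_t$ on $P_t\cap H$. Then $|U|\le2(8R)^D$.*

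*(ii) For $u\in U$, let $\xi_u'$ be the midpoint of $\xi_u$ and some point of $P_t$. If $G\le G(\xi_t)+\kappa\delta$ on $\operatorname{conv}\{\xi_u':u\in U\}$, then $|U|\le2(16e^{\kappa+1})^D$.*

*Proof.* (i) The sets $M_{P_u}(\xi_u)\setminus P_{u+1}$ are disjoint. Each has volume $a_u^D/2\ge(a_t/2)^D/2$. By Proposition 7, they lie in $P_t\cap\hat H$, which has volume at most $(4Ra_t)^D$.

(ii) By the choice of $\xi_t$, we have $\varphi_t\le e^\kappa a_t$ on the convex hull. Separate it from the compact convex set $\{\varphi_t\ge e^{\kappa+1}a_t\}$. This gives a halfspace $H$ that contains the hull and has $\varphi_t\le e^{\kappa+1}a_t$ on $P_t\cap H$. By Proposition 7, part (i) applies to $\hat H$ with $R=2e^{\kappa+1}$. □

**Theorem 10.** *Every system satisfies $r/2\le\alpha\le(r+q-1)/2$. If it has a $0$-convexifier, then $\alpha=r/2$. In particular, this equality holds for almost every system and for every simultaneously diagonalizable system.*

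*Proof.* Apply Proposition 4 at $\xi_t$, with $\psi=-\delta\ln\varphi_t$ in the interior of $P_t$ and $\psi=+\infty$ elsewhere. We obtain $\lambda_t\in\Lambda$ and an affine function $\ell_t$ such that, on $P_t$,
$$
\varphi_t(\xi)\le a_te^{\ell_t(\xi)/\delta},\qquad
\ell_t(\xi)\le G(\xi)-G(\xi_t)-Q(\lambda_t)[z-z_t].\tag{5}
$$

Let $\mathcal F$ be a $\delta$-convexifier with matrices of norm $O(1)$. For each $B\in\mathcal F$, partition $B[-2,2]^n$ into $O(\delta^{-r/2})$ cells of diameter at most $\sqrt\delta$. Label iteration $t$ by its group, by a matrix $B\in\mathcal F$ that serves $\lambda_t$, and by the cell containing $Bz_t$.

Let $t$ be the first iteration with a given label. For every $u$ with that label, (5) gives
$$
\ell_t(\xi_u)\le\delta+|B(z_u-z_t)|^2+\delta|z_u-z_t|^2\le(2+16n)\delta .
$$
Apply Proposition 9(i) with $H=\{\ell_t\le(2+16n)\delta\}$ and $R=e^{2+16n}$. It shows that each label occurs $O(1)$ times. Algorithm A therefore makes
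$$
O\bigl(|\mathcal F|\,\delta^{-r/2}\ln^2(1/\delta)\bigr)
$$
calls. Since $\ln(1/\delta)\sim\ln(1/\varepsilon)$, Proposition 6 gives the upper bounds. The lower bound is Theorem 3, and is trivial for $r=0$. □

For bilinear systems, there is also an exponent bound that does not involve $q$.

**Theorem 11.** *For a bilinear system in $n$ variables, Algorithm A makes $O(\delta^{-n/3}\ln^2(1/\delta))$ calls. Hence $\alpha\le n/3$.*

*Proof.* Let $\pi_1,\pi_2$ be the projections onto the two blocks, of dimensions $n_1,n_2$. By (1), convex combinations satisfy
$$
G(\bar\xi)\le\max_iG(\xi_i)+O\Bigl(\sum_i\mu_i\,|\pi_1(z_i-\bar z)|\,|\pi_2(z_i-\bar z)|\Bigr).\tag{6}
$$

Fix a group $\Gamma$, let $t$ be its first iteration, and put $\gamma=G(\xi_t)$. By (6) and Proposition 9(ii) with $\xi_u'=\xi_u$, a ball of radius $\sqrt\delta$ contains $z_u$ for only $O(1)$ indices $u\in\Gamma$. We may therefore keep $k=\Omega(|\Gamma|)$ indices whose points $z_u$ are at mutual distance at least $\sqrt\delta$. All indices below belong to this subset. Define
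$$
Z_u=\operatorname{conv}\Bigl(\{0\}\cup\Bigl\{\frac{z_i-z_u}{|z_i-z_u|^2}:i\ne u\Bigr\}\Bigr),\qquad W_u=Z_u+\mathbb B,
$$
where $\mathbb B$ is the unit ball of $\mathbb R^n$.

We first bound the projections of $W_u$. Write $d\in Z_u$ as $\sum\nu_i(z_i-z_u)/|z_i-z_u|^2$, with $\nu_i\ge0$ and $\sum\nu_i\le1$. Put
$$
\mu_i=\frac{\delta\nu_i}{2|z_i-z_u|^2},\qquad \xi_u(d)=\xi_u+\sum_{i\neq u}\mu_i(\xi_i-\xi_u).
$$
Since $\sum\mu_i\le1/2$, the point $\xi_u(d)$ is the midpoint of $\xi_u$ and a point of $P_t$. Its $z$-part is $z_u+\delta d/2$. The variance of this combination of the $z_i$ is at most $\sum\mu_i|z_i-z_u|^2\le\delta/2$. Thus (6) gives $G(\xi_u(d))\le\gamma+O(\delta)$.

Suppose that a point $y$ lies in $\pi_1(z_u+\frac\delta2W_u)$ for all $u\in U$. Choose points $\xi_u(d_u)$ whose first blocks are within $\delta/2$ of $y$. Their second blocks are bounded, so (6) gives $G\le\gamma+O(\delta)$ on their convex hull. Proposition 9(ii) yields $|U|=O(1)$.

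The sets $\pi_1(z_u+\frac\delta2W_u)$ thus have bounded overlap, and they lie in a fixed bounded set. The same holds for $\pi_2$. Consequently,
$$
\sum_u\operatorname{vol}(\pi_jW_u)=O(\delta^{-n_j}),\qquad j=1,2.\tag{7}
$$

Next, let $F_u$ be the polar body of $W_u-W_u$. Every $s\in F_u$ satisfies $|s|\le1$ and $s^T(z_i-z_u)\le|z_i-z_u|^2$. Hence $z_u+\frac12F_u$ lies in a fixed bounded set and in the Voronoi cell of $z_u$. Therefore
$$
\sum_u\operatorname{vol}(F_u)=O(1).\tag{8}
$$

Two standard inequalities hold in fixed dimension [18]. The volumes of an origin-symmetric convex body and its polar have a product bounded below by a positive constant, and $\operatorname{vol}(W-W)=O(\operatorname{vol}W)$ for every convex body $W$. Since $W_u\subseteq\pi_1W_u\times\pi_2W_u$, they imply
$$
\operatorname{vol}(F_u)\operatorname{vol}(\pi_1W_u)\operatorname{vol}(\pi_2W_u)=\Omega(1).
$$
For some $u$, each of the three factors is at most four times its average. By (7) and (8), the product is then $O(\delta^{-n}k^{-3})$. Thus $k=O(\delta^{-n/3})$, and summing over the groups finishes the proof. □

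The algorithm is optimal even when these estimates do not determine $\alpha$.

**Theorem 12.** *For every system, Algorithm A makes $O\bigl((1+N(\delta/9))\ln^2(1/\delta)\bigr)$ calls. Its exponent is therefore $\alpha$.*

*Proof.* We turn a large group into a hard instance. Let $A=\lfloor2(8e^3)^D\rfloor$, and let $\Gamma$ be a group with more than $A$ members. Let $t$ be its first iteration, and put $\gamma=G(\xi_t)$. By the choice of $\xi_t$, we have $G\ge\gamma+3\delta$ on the compact convex set
$$S=\{\xi\in P_t:\varphi_t(\xi)\ge e^3a_t\}.$$

For every $U\subseteq\Gamma$ with $|U|=A+1$, some convex combination $\sum_{u\in U}\mu_u^U\xi_u$ lies in $S$. Otherwise, a separating halfspace would contradict Proposition 9(i).

For $u\in\Gamma$, change only the $w$-part of $\xi_u$, by at most $G(\xi_u)\le\gamma+\delta$ in each coordinate, to obtain a point $\zeta_u$ with $G(\zeta_u)=0$. Let
$$
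C_0=\operatorname{conv}\Bigl\{\sum_{u\in U}\mu_u^U\zeta_u:\ U\subseteq\Gamma,\ |U|=A+1\Bigr\}.
$$
Every point of $C_0$ differs from a point of $S$ only in $w$, by at most $\gamma+\delta$ in each coordinate. Hence $G\ge2\delta$ on $C_0$. By construction, a halfspace containing $C_0$ omits at most $A$ of the $\zeta_u$.

By (3), all these points lie in $[-3,3]^D$. The linear map $(z,w)\mapsto(z/3,w/9)$ moves them into $[-1,1]^D$ and divides $G$ by $9$. Proposition 2 now gives $|\Gamma|\le A\,N(\delta/9)$. □

### 4.2. The Branch and Bound Algorithm

For regular systems, the optimal count is reached without the auxiliary maximization in Algorithm A.

**Theorem 13.** *For a regular system with $r\ge1$, Algorithm B makes $O(\varepsilon^{-r/2})$ calls. Hence $N(\varepsilon)=\Theta(\varepsilon^{-r/2})$.*

*Proof.* Consider a cube $S$ of side $h_0$ whose subtree is searched without an output. Then $G>0$ on $C_S=\{\xi\in C:z\in S\}$. We count the undeleted cubes of side $h$ in this subtree. Each has a point $\xi_j\in C_S$ with $z_j$ in that cube and $G(\xi_j)\le2Lh^2$.

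Take $\mathcal F$ and $\beta$ from Proposition 6(ii). Let $\xi_j'$ minimize $G(\xi)+\frac\beta4|z-z_j|^2$ over $C_S$. Comparison with $\xi_j$ gives $|z_j'-z_j|=O(h)$. Proposition 4 supplies a multiplier $\lambda_j$, which lies in $\Lambda_1$ because $G(\xi_j')>0$. Evaluating (2) at $\xi_i$, with $d=z_i-z_j'$, gives
$$
Q(\lambda_j)[d]\le2Lh^2+\tfrac\beta4|z_i-z_j|^2\le\tfrac\beta2|d|^2+O(h^2).
$$
For the matrix $B_j\in\mathcal F$ that serves $\lambda_j$, it follows that
$$
\tfrac\beta2|d|^2\le|B_jd|^2+O(h^2).\tag{9}
$$

For each $B\in\mathcal F$, partition $BS$ into $O((h_0/h)^r)$ cells of diameter at most $h$. Label $j$ by $B_j$ and the cell of $B_jz_j$. By (9), equal labels imply $|z_i-z_j|=O(h)$, so each label belongs to $O(1)$ cubes.

An undeleted cube in this subtree has $2Lh^2>\varepsilon$. Summing over the dyadic values of $h$, the subtree needs $O(1+(h_0/\sqrt\varepsilon)^r)$ calls. The whole search is either one such subtree, or a path of length $O(\ln(1/\varepsilon))$ with at most $2^n$ such subtrees for each dyadic $h_0$. A second summation proves the upper bound, and Theorem 3 gives the lower bound. □

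### 4.3. The Enumeration Algorithm

**Theorem 14.** *Algorithm C solves (PP), and any point it returns satisfies $c^Tx\le v$. For rational data, its running time is $(2m)^p$ times a polynomial in the input length and $\log(1/\varepsilon)$.*

*Proof.* If $Y$ is empty, the problem is infeasible and the algorithm says so. Otherwise, let $x^*$ be the least point of the compact set $Y$. It suffices to show that Step 1 computes $x^*$.

If $e_i(x^*)\ge0$, choose a set $U_{ij}$ containing $x^*$. If $e_i(x^*)<0$, choose a set $V_{ij}$ containing it. Both choices are possible by (4). Let $K$ be the intersection of $X$ with the chosen sets.

For each $i$, one of the inequalities $-\eta\le e_i\le\eta$ holds throughout $K$, and the other is strict at $x^*$. Thus all points of $K$ near $x^*$ lie in $Y$. If $K$ had a point smaller than $x^*$, the segment joining them would contain a point of $Y$ smaller than $x^*$. Hence $x^*$ is the least point of $K$.

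The largest tangent at a given argument is found by rounding. Each subproblem therefore has a separation routine, and inequalities of encoding length, polynomial in the input length and $\log m$. The equivalence of separation and optimization for rational polytopes [19, Chapter 6] gives its lexicographic minimum in polynomial time. □

The strong exponential time hypothesis [20] asserts that there is no $\theta>0$ such that, for every $k$, the $k$-SAT problem with $\nu$ variables is solvable in time $2^{(1-\theta)\nu}$ times a polynomial. The next reduction places assignments on a parabola, as in [2, 3]. It uses a folding recursion of the kind found in [21].

**Theorem 15.** *Fix $p\ge1$ and $0<\theta<1$. Under the strong exponential time hypothesis, (PP) cannot be solved in time $\varepsilon^{-(1-\theta)p/2}$ times a polynomial in the input length.*

*Proof.* After padding, divide the variables of a $k$-SAT formula into $p$ blocks of size $l$. Relax them to $[0,1]$, and require the literals of each clause to sum to at least $1$. For a block $\sigma_1,\dots,\sigma_l$, put $s_0=t_0=0$ and impose, for $j=1,\dots,l$,
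$$
a_j\ge2^{-j}\sigma_j,\qquad b_j\ge2^{-j}(1-\sigma_j),\qquad a_j+b_j=\frac{1+s_{j-1}}2,
$$
$$
s_j=a_j-b_j,\qquad t_j=\frac{1+2s_{j-1}+t_{j-1}}4 .
$$
Induction gives $|s_j|\le1-2^{-j}$, so $(1+s_{j-1})/2\ge2^{-j}$. Every binary block therefore has an extension with $a_jb_j=0$ for all $j$. Moreover,
$$
t_j-s_j^2=\tfrac14(t_{j-1}-s_{j-1}^2)+4a_jb_j .
$$

Give the block the equation $yy'=w$, where $y=y'=(1+s_l)/2$ and $w=(1+2s_l+t_l)/4$. Then
$$
w-yy'=\sum_{j=1}^l4^{j-l}a_jb_j\ge4^{-l}\sum_{j=1}^l\sigma_j(1-\sigma_j).
$$
A satisfying assignment thus gives a feasible point.

Conversely, take $\varepsilon=4^{-l}/(4k)$. At a point with violation at most $\varepsilon$, every $\sigma_j$ is within $1/(2k)$ of $0$ or $1$, and rounding satisfies all clauses. If the linear constraints are inconsistent, one linear program detects unsatisfiability.

The assumed algorithm would decide the formula in time $2^{(1-\theta)pl}$ times a polynomial, for every $k$. □

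## 5. Examples

**Example 16.** The system of (PP) is simultaneously diagonalizable and has $r=p$. Hence $\alpha=p/2$.

No method that covers the equations by convex sets can attain this exponent. Suppose that $|w-yy'|\le\varepsilon$ on a convex set. By (1), any two of its points satisfy $|\Delta y\,\Delta y'|\le8\varepsilon$. Let $a,b$ be the widths of its closure in $y,y'$, realized by differences $(a,b')$ and $(a',b)$. If $ab>64\varepsilon$, then $|a'|<a/8$ and $|b'|<b/8$. The average of the two differences is again a difference, and its coordinates have product greater than $8\varepsilon$, a contradiction.

Thus $ab\le64\varepsilon$. Covering the $p$ equations over $[0,1]^{2p}$ by convex sets of violation at most $\varepsilon$ requires at least $(64\varepsilon)^{-p}$ sets.

**Example 17.** A complex product equation consists of two real equations in four variables. Every nonzero Lagrangian has two positive and two negative eigenvalues, so the system is regular. For $p$ complex products with separate factors, Proposition 6(iv) and Theorem 10 give $\alpha=p$.

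**Example 18.** Consider the $q$ constraints $y^Ty^{(k)}\le w_k$, where $y,y^{(1)},\dots,y^{(q)}\in\mathbb R^p$ are separate variables. These are $q$ sums of products, of the type treated in [1], with common branching factors. Every nonzero Lagrangian has exactly $p$ negative eigenvalues. For fixed $q$, Theorem 10 therefore determines $\alpha$ as $p/2$ up to an additive constant.

Table 1 compares these exponents with those of the subdivisions described in Section 1.2.

**Table 1: Exponents of $1/\varepsilon$ in the number of subproblems.**

| System | Subdivision | Optimal exponent $\alpha$ |
|---|---|---|
| $p$ real product equations | $p$ | $p/2$ |
| $p$ complex product equations | $2p$ | $p$ |
| Almost every system of equations | $n/2$ | $r/2$ |
| Example 18 with $q\ge2$ | $p$ | between $p/2$ and $(p+q-1)/2$ |
| All $p^2$ equations $y_iy_j'=w_{ij}$ | $p$ | between $p/2$ and $2p/3$ |

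## 6. Conclusion

For almost every quadratic system, and for programs with $p$ products in arbitrary linear constraints, the optimal accuracy exponent is half the Lagrangian index. The resulting number of linear programs can be the square root of the number of convex pieces needed to approximate the constraints.

For other systems, Algorithm A still has the optimal exponent, but our estimates need not determine its value. In particular, for all products of two blocks of size $p\ge2$, we locate it only between $p/2$ and $2p/3$. The bounds for Algorithm A count calls only. We leave open whether they can also be achieved in total running time.
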